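\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ee}{\mathrm{e}}

\title{\textbf{The breakdown point of vertex nomination under adversarial vertex injection}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks collected from open platforms can be flooded with fake vertices, and inference across such networks needs guarantees that do not depend on how the fakes are wired. We study vertex nomination between correlated $n$-vertex graphs $G_1$ and $G_2$ when an adversary, who sees both, hides $G_2$ as an induced subgraph of an arbitrary graph on $N$ vertices. Existing trimming methods are designed for particular noise distributions. We give a regularization that assumes nothing about the noise, and we determine the size at which it, and every other method, breaks down. For blockmodels and random dot product graphs with constant correlation and degrees of order $d\to\infty$, this size has order $nd/\log d$, so nomination survives even when almost every vertex is fake. At this order the necessary list length jumps from $\Theta(N/n)$ to $\Omega((N/n)^2)$. In two regimes we find the sharp breakdown point $N^*$. For sparse Erd\H{o}s--R\'enyi pairs it is $n$ times the chromatic number of $G_1\cap G_2$. For dense blockmodels with weak correlation $\rho$, where $n\rho^2=n^{\beta+o(1)}$, it is $n^2\rho^2/(4(1+\sqrt\beta)^2\log n)$. In both regimes, for $N\asymp N^*\gg n$, the minimax fraction of misidentified genuine vertices is $\min\{1,\sqrt{N/N^*}\}+o(1)$.
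\end{abstract}

\section{Introduction}

Many network analyses involve two graphs on a common population, such as two social networks with shared users \cite{NS,Patsolic} or two scans of one brain \cite{PTL}. A basic task is to locate in one graph the counterpart of a given vertex of the other. The \emph{vertex nomination} (VN) problem \cite{Fishkind,LLP} asks for a ranked list of candidates. The task becomes harder when the second graph is contaminated, and on an open platform the cheapest contamination is the creation of new vertices \cite{Douceur}.

Adversarial contamination in VN was introduced by Agterberg et al.\ \cite{Agterberg}, following the outlier model of \cite{CaiLi}. They showed empirically that added vertices degrade nomination and that trimming by degree repairs much of the damage. Peyman, Tang and Lyzinski \cite{PTL} proposed trimming in model space. They proved that their procedure finds the uncontaminated blocks under block-structured noise, and that a robust $K$-means step tolerates $o(n)$ vertices of diffuse noise. These results concern specified noise distributions, and they do not bound the rank of the vertex of interest. They leave open the questions behind this line of work. Can one regularization handle every kind of noise? How much noise can be tolerated by any method?

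We answer both questions for correlated graph pairs. A single procedure (Section \ref{sec:reg}) identifies almost all genuine vertices under arbitrary injection, until the number of fake vertices is comparable to the number of \emph{edges} divided by the logarithm of the degree. Beyond that point no procedure can do so. For sparse Erd\H{o}s--R\'enyi pairs and for weakly correlated dense blockmodels we find the exact constant and the limiting error on both sides of the threshold (Section \ref{sec:main}). Proofs are in Appendix \ref{app}.

\subsection{Vertex Nomination}

The VN problem across two graphs, with its level-$k$ error, was formalized in \cite{LLP}. For correlated pairs it is a list version of graph matching, whose limits without contamination are well understood \cite{CKMP,WXY}. Extra vertices with \emph{random} edges are treated in \cite{HSY,SCW}. For adversarial vertices, Ameen and Hajek \cite{AH} recover a positive fraction of the matching when a small constant fraction of one graph is rewired. Li \cite{Li} gives a polynomial-time algorithm for perturbations of a principal minor of size $o(n/\log^{20}n)$. Our guarantees are not polynomial-time, but they allow the fake vertices to outnumber the genuine ones by a polynomial factor. Adding vertices has also been proposed as a way to anonymize a network, for instance by replicating it \cite{Takbiri}. Babai and S\'os \cite{BS} studied an extreme form of this, the embedding of a graph into a vertex-transitive graph.

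The closest methods come from the semirandom planted clique problem \cite{CSV,Steinhardt}. There, small intersections between candidate cliques give a short list, as in Johnson's bound \cite{Johnson}, and Steinhardt \cite{Steinhardt} hides a clique among overlapping cliques arranged along lines. We borrow both ideas. Two difficulties are new here. Overlapping copies of a random graph contradict each other unless the overlaps are chosen with care. Moreover, every false copy must have the correct joint distribution with $G_1$.

\section{Background}

\subsection{Correlated Blockmodels and Random Dot Product Graphs}

Let $V=[n]$. The letters $e,f$ denote unordered pairs of vertices, maps on vertices act on pairs in the natural way, and $\ee$ is the base of the logarithm.

\begin{definition}[$\rho$-correlated pair]
Let $P=(P_e)$ be edge probabilities and let $\rho\in(0,1]$. The adjacency matrices $A$ of $G_1$ and $B$ of $G_2$ are generated independently over pairs $e$ as follows:
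\begin{itemize}
\item[i.] $A_e\sim\mathrm{Bernoulli}(P_e)$;
\item[ii.] $B_e=A_e$ with probability $\rho$, and otherwise $B_e$ is a fresh $\mathrm{Bernoulli}(P_e)$ variable.
\end{itemize}
\end{definition}

\noindent Conditionally on the block memberships or latent positions, this includes the correlated stochastic blockmodel (SBM) and generalized random dot product graph (GRDPG) used in \cite{PTL}. We write $\bar A_e=(A_e-P_e)/\sqrt{P_e(1-P_e)}$, and likewise $\bar B_e$. The density of $(A_e,B_e)$ with respect to the product of its marginals is $1+\rho\bar A_e\bar B_e$.

\subsection{Asymptotic Regimes}

We consider three regimes, in which $c_0>0$ is fixed and $n\to\infty$.
\begin{itemize}
\item[(G)] \emph{General pairs.} The correlation $\rho$ is fixed, and $c_0\nu\le P_e\le(1-c_0)\nu$ for all $e$, where $\nu\le1$ and $d=n\nu\to\infty$. Put $N_0=nd/\log d$.
\item[(S)] \emph{Sparse Erd\H{o}s--R\'enyi pairs.} The correlation $\rho$ is fixed, and $P_e=p$ with $np\to\infty$ and $p\log n\to0$. Put
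\[N^*=\frac{\rho n^2p}{2\log(np)}.\]
\item[(W)] \emph{Weakly correlated dense blockmodels.} There are $K$ blocks, each of size at least $c_0n$, and $P$ comes from a fixed block probability matrix with entries in $(0,1)$. The correlation satisfies $n\rho^2=n^{\beta+o(1)}$ for a fixed $\beta\in[0,1)$. Put
\[N^*=\frac{n^2\rho^2}{4(1+\sqrt\beta)^2\log n}.\]
\end{itemize}
We use the theorem of Bollob\'as and {\L}uczak \cite{Bollobas,Luczak}: if $np\to\infty$ and $p$ is bounded away from $1$, then with high probability
\begin{equation}\label{eq:chi}
\chi(G(n,p))=(1+o(1))\frac{n\log(1/(1-p))}{2\log(np)}.
\end{equation}
In particular, $N^*\sim n\,\chi(G_1\cap G_2)$ under (S).

\section{Contamination and regularization in VN}

\subsection{Injection Contamination}

\begin{definition}[Injection adversary]
An adversary with budget $N\ge n$ is a randomized rule that maps $(G_1,G_2)$ to a graph $H$ on $[N]$ and an injection $\phi:V\to[N]$ with $H_{\phi(e)}=B_e$ for every pair $e$. It is \emph{blind} if it does not use $G_1$.
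\end{definition}

The analyst knows the model and observes $(G_1,H)$. A \emph{nomination scheme} ranks $[N]$ for each vertex of interest $v\in V$. A \emph{labeling} $\hat\psi:[N]\to V$ says which genuine vertex each observed vertex would be, if it were genuine. Both may be randomized. The minimax errors are
\begin{align*}
L_k(N)&=\inf_{\text{schemes}}\ \sup_{\text{adversaries}}\ \frac1n\sum_{v\in V}\PP\big(\phi(v)\text{ is not in the top $k$ for }v\big),\\
\cE(N)&=\inf_{\text{labelings}}\ \sup_{\text{adversaries}}\ \frac1n\sum_{v\in V}\PP\big(\hat\psi(\phi(v))\ne v\big).
\end{align*}
Averaging over $v$ means that the adversary is not told the vertex of interest. Otherwise it could spend its whole budget on twins of that vertex.

Twins are always available, and they give a baseline. Define $\ell_k:[1,\infty)\to[0,1]$ by
\[
\ell_k(\lambda)=\frac{\lambda-1}{4k-2}\quad\text{for }\lambda\le2k,\qquad
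\ell_k(\lambda)=1-\frac k\lambda\quad\text{for integers }\lambda\ge2k,
\]
with linear interpolation between these integers. Twins force $L_k(N)\ge\ell_k(N/n)-1/n$ (Appendix \ref{app:grid}), so useful lists have length of order at least $N/n$. Twins do not affect labeling. To defeat labeling, the adversary must make one observed vertex play several roles.

\subsection{Regularization by Rigidity}\label{sec:reg}

Fake vertices may be exact twins of genuine ones, so they cannot in general be trimmed. We trim candidate correspondences instead. A \emph{score} is a family of functions $g_f:\{0,1\}\to\mathbb R$ computed from $G_1$, one for each pair $f$ in $V$. A \emph{partial labeling} is an injection $\psi$ from a set $X\subseteq[N]$ to $V$. Its score is $\sum_{\{x,y\}\subseteq X}g_{\{\psi(x),\psi(y)\}}(H_{xy})$.

\begin{definition}[Rigidity]
Let $s\ge2$. A partial labeling $\psi$ is \emph{$s$-rigid} if, for every $s$-subset $X$ of its domain, $\psi|_X$ scores strictly higher than every injection $X\to V$ that differs from $\psi$ at all points of $X$.
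\end{definition}

\noindent The procedure is as follows.
\begin{itemize}
\item[1.] Let $\cR$ be the set of $s$-rigid partial labelings. Regard them as $N\times n$ zero-one matrices, and let $\cM$ be their convex hull.
\item[2.] Find a row-stochastic $N\times n$ matrix $\xi$ minimizing $\max_{m\in\cM}\sum_{x,v}m_{xv}(1-\xi_{xv})$.
\item[3.] For each $x\in[N]$, draw $\hat\psi(x)$ from row $x$ of $\xi$.
\item[4.] For a vertex of interest $v$, list $\hat\psi^{-1}(v)$ first, in uniformly random order.
\end{itemize}

\begin{proposition}\label{prop}
For every $\psi\in\cR$, the expected number of points in the domain of $\psi$ at which $\hat\psi\ne\psi$ is at most $\sqrt{Ns}$. If $\phi^{-1}\in\cR$, the level-$k$ error given $(G_1,H,\phi)$ is at most
\[\min\Big\{\frac{\sqrt{Ns}}n+\frac N{4kn},\ \ \ell_k(N/n)+\frac{2\sqrt{Ns}}n\Big\}.\]
The same bounds, with $\sqrt{Ns}+1$ in place of $\sqrt{Ns}$, are attained in time $N^{O(s)}$.
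\end{proposition}

Whether $\phi^{-1}$ is rigid depends only on the clean pair $(G_1,G_2)$. The analysis therefore avoids the dependence that makes graph trimming hard to study \cite{Agterberg,PTL}.

\begin{lemma}\label{lem:rigid}
Fix $\epsilon>0$. In each case below, $\phi^{-1}$ is $s$-rigid with probability $1-O(1/n)$.
\begin{itemize}
\item[i.] Regime \textup{(G)} with $\nu\le\nu_0$, for a small constant $\nu_0=\nu_0(\epsilon,\rho,c_0)$. Here $g_f(b)=bA_f$ and $s=\lceil(2+\epsilon)\log d/(\rho c_0\nu)\rceil$.
\item[ii.] Regime \textup{(G)} with $\nu\ge\nu_0$. Here $g_f(b)=(b-Q_f)(A_f-Q_f)$ and $s=\lceil C\log n\rceil$. The conclusion holds simultaneously for all $Q$ with entries in $[0,1]$ and $\max_f|Q_f-P_f|\le c$. The constants $c,C>0$ depend on $\rho,c_0,\nu_0$.
\item[iii.] Regime \textup{(W)}. Here $g_f(b)=\log\PP(B_f=b\mid A_f)$ and $s=\lceil(1+\epsilon)n^2/N^*\rceil$.
\end{itemize}
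\end{lemma}

\begin{rem}
The score in case i has no parameters. The centered score in case ii (compare \cite{LS}) needs only a crude estimate of $P$. In an SBM or GRDPG, the adjacency spectral embedding of the clean graph $G_1$ provides one \cite{RD}.
\end{rem}

\begin{rem}
Restrictions of rigid labelings are rigid. The bound $\sqrt{Ns}$ therefore still holds, for the untouched vertices, if the adversary also deletes or rewires any set of genuine vertices. This covers the block contamination and the diffuse contamination of \cite{Agterberg,PTL}, and any combination of them.
\end{rem}

\subsection{The Breakdown Point}\label{sec:main}

Our main result shows that the procedure is asymptotically minimax for labeling, including the constant.

\begin{theorem}\label{thm:sharp}
Assume \textup{(S)} or \textup{(W)}. Let $N/N^*\to\alpha\in(0,\infty)$, and put $\theta=\min\{1,\sqrt\alpha\}$.
\begin{itemize}
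\item[i.] If $N/n\to\infty$, then $\cE(N)\to\theta$. Moreover, for fixed $\kappa>0$ and $k=\lceil\kappa N/n\rceil$,
\[\theta-o(1)\le L_k(N)\le\theta+\frac1{4\kappa}+o(1).\]
\item[ii.] If $N/n$ is bounded, these upper bounds on $\cE$ and $L_k$ still hold, and the lower bounds hold when $\alpha>1$.
\end{itemize}
\end{theorem}

Thus lists of length $O(N/n)$ can succeed with probability bounded away from zero when $\alpha<1$, and cannot when $\alpha>1$. The condition $N/n\to\infty$ is automatic under (S), and under (W) with $\beta>0$. When $N=n$, the condition $N<N^*$ in (W) reads $n\rho^2>4\log n$, which is the uncontaminated matching threshold of \cite{WXY}.

For general edge probabilities we obtain the breakdown point up to a constant. We also obtain the whole nomination curve below it and the jump in list length above it.

\begin{theorem}\label{thm:general}
Assume \textup{(G)}. There are constants $c,C>0$, depending only on $\rho$ and $c_0$, such that for large $n$ and all $k$:
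\begin{itemize}
\item[i.] $\cE(N)\le C\sqrt{N/N_0}$, and $\cE(N)\ge c\min\{1,\sqrt{N/N_0}\}$ if $N\ge3n$;
\item[ii.] $\ell_k(N/n)-1/n\le L_k(N)\le\ell_k(N/n)+C\sqrt{N/N_0}$;
\item[iii.] if $N\ge CN_0$, then $\cE(N)\to1$ and
\[L_k(N)\ge1-\frac{Ck}{\min\{(N/n)^2,N\}}-o(1).\]
\end{itemize}
All these lower bounds are achieved by blind adversaries.
\end{theorem}

The attacks behind the breakdown build many equally plausible copies of $G_2$, any two of which conflict only on a small \emph{cell} of vertices. With cells of size $s$, about $\sqrt{Ns}$ vertices can be hidden. Under (G) the cells are independent sets of $G_2$. Under (S) they are independent sets of $G_1\cap G_2$.

Under (W) a cell must be correlated with two different pieces of $G_1$. The adversary lowers the true correlation on the cell from $\rho$ to $a\rho$. This is undetectable if $s(1-a)^2\rho^2<4\log(n/s)$, since the location of the cell is unknown. It also plants a false correlation $a\rho$. This is undetectable if $sa^2\rho^2<4\log n$, since the false roles are unknown. Optimizing over $a$ gives the factor $(1+\sqrt\beta)^2$.

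\section{Discussion and Future Work}

For correlated pairs, nomination needs no model of the contamination. Under (G), while $N=o(nd/\log d)$, no attack is asymptotically more harmful than adding twins. Once $N$ is a large multiple of $nd/\log d$, overlapping copies defeat every method. In terms of privacy, this is the number of dummy vertices needed to make genuine users unidentifiable without altering the edges among them.

Several questions remain. We have not found the sharp constant for dense graphs with fixed $\rho$, or for sparse graphs with several blocks. The attacks in Theorem \ref{thm:sharp} use $G_1$, and the sharp threshold for blind adversaries may be larger. For $N_0\ll N\ll n^2$ we do not know whether lists of length $O((N/n)^2)$ suffice.

Finally, our procedure is a statistical benchmark and is not practical as it stands. It takes time $N^{O(\log n)}$ for dense graphs with fixed $\rho$, and longer otherwise. The low-degree hardness of detecting a planted random subgraph \cite{BJRZ} suggests that polynomial time is out of reach for dense graphs with $N\ge n^{1+\epsilon}$, even under random noise.

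\appendix
\section{Supporting results and proofs}\label{app}

\subsection{Accuracy of the regularization}

\begin{proof}[Proof of Proposition \ref{prop}]
\emph{Labels.} Say that $\psi,\psi'\in\cR$ conflict at $x$ if both are defined at $x$ and differ there. They conflict at fewer than $s$ points, since on $s$ such points each would score strictly higher than the other. An element $m\in\cM$ is the mean of a random member of $\cR$, and two independent draws give
\begin{equation}\label{eq:conflict}
\sum_x\sum_{v\ne w}m_{xv}m_{xw}\le s.
\end{equation}
Put $r_x=\sum_vm_{xv}-\max_vm_{xv}$. The inner sum in Eq.~\eqref{eq:conflict} is at least $\sum_vm_{xv}r_x\ge r_x^2$. The minimax theorem and the Cauchy--Schwarz inequality now give
\[\min_\xi\max_{m\in\cM}\sum_{x,v}m_{xv}(1-\xi_{xv})=\max_{m\in\cM}\sum_xr_x\le\sqrt{Ns}.\]
Taking $m=\psi$ proves the first claim.

\emph{Lists.} Condition on $\hat\psi$. Let $n_v=|\hat\psi^{-1}(v)|$, and let $b$ be the number of mislabeled genuine vertices. A correctly labeled $\phi(v)$ misses the top $k$ with probability $(1-k/n_v)_+\le n_v/(4k)$. Since $\sum_vn_v=N$, the first bound follows.

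For the second bound, $\ell_k$ is concave, increasing and $1$-Lipschitz. It dominates $(1-k/j)_+$ at positive integers $j$, because
\[\frac{j-1}{4k-2}-\Big(1-\frac kj\Big)=\frac{(j-2k)(j-2k+1)}{j(4k-2)}\ge0.\]
Also $\sum_v\max\{n_v,1\}\le N+b$. By Jensen's inequality the error is at most $b/n+\ell_k((N+b)/n)\le\ell_k(N/n)+2b/n$.

\emph{Running time.} We relax $\cM$ as in \cite{Lasserre}. Regard partial labelings as subsets of $[N]\times V$, so that $\cR$ is closed under taking subsets. Let $\cR_j$ be its members of size at most $j$. Consider functions $y$ on sets of size at most $2s$ that vanish outside $\cR$ and satisfy
\[y(\emptyset)=1,\qquad\big(y(\psi\cup\psi')\big)_{\psi,\psi'\in\cR_s}\succeq0.\]
The matrices $m_{xv}=y(\{(x,v)\})$ are nonnegative and form a compact convex set containing $\cM$. It suffices to verify Eq.~\eqref{eq:conflict} on this set.

Take two arrays $z,z'$ of Boolean variables indexed by $[N]\times V$. On multilinear polynomials of degree at most $2s$ in each array, define a linear functional by $\tilde\E[z_\psi z'_{\psi'}]=y(\psi)y(\psi')$. It is nonnegative on squares of polynomials of degree at most $s$ in each array, as a tensor product of positive semidefinite matrices is positive semidefinite. The monomials indexed by $\cR\times\cR$ are linearly independent as functions on $\cR\times\cR$, and all other monomials vanish there. Hence $\tilde\E$ of a polynomial depends only on its values on $\cR\times\cR$.

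On that set $Z=\sum_x\sum_{v\ne w}z_{xv}z'_{xw}$ takes values in $\{0,\dots,s-1\}$. By interpolation, $s-Z=F(Z)^2$ there, for a polynomial $F$ of degree less than $s$. Thus $\tilde\E Z\le s$, which is Eq.~\eqref{eq:conflict}.

The feasible $y$ form a bounded set described by $N^{O(s)}$ data. It contains a ball of radius $N^{-O(s)}$ around the moments of the uniform distribution on $\cR_{2s}$, because the inclusion matrix of $\cR_s$ has an inverse with entries in $\{0,\pm1\}$. The ellipsoid method therefore solves the relaxed Step 2 to additive error $1$ in time $N^{O(s)}$.
\end{proof}

\subsection{Rigidity of correlated pairs}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
We must show that
\begin{equation}\label{eq:rigid}
\sum_{e\subseteq S}g_e(B_e)>\sum_{e\subseteq S}g_{\sigma e}(B_e)
\end{equation}
for every $s$-set $S\subseteq V$ and every injection $\sigma:S\to V$ without fixed points. There are at most $\binom nsn^s$ choices of $(S,\sigma)$. For each, at most $s/2$ pairs satisfy $\sigma e=e$.

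\emph{Case i.} Put $\tau=\eta s\log d$, where $\eta=\eta(\epsilon)$ is small. The left side of Eq.~\eqref{eq:rigid} dominates a binomial variable with mean $\mu=\binom s2\rho c_0\nu=(1+\epsilon/2+o(1))s\log d$. It is at most $\tau$ with probability at most $\ee^{-\mu}(\ee\mu/\tau)^\tau\le d^{-(1+\epsilon/4)s}$. Since $\binom ns\le(\ee n/s)^s\le d^s$ and $s\ge\frac12\log n$, it exceeds $\tau$ for all $S$ with probability $1-O(1/n)$.

For the right side, consider the pairs with $\sigma e\ne e$. Joining $e$ to $\sigma e$ gives a graph of maximum degree two, which we color properly with three colors. Within a color class the terms $B_eA_{\sigma e}$ are independent Bernoulli variables with means at most $\nu^2$. If the right side reaches $\tau$, some class contributes at least $\tau/4$. As $\nu^2s^2/\tau=O(\nu)$, this has probability at most
\[3(4\ee\nu^2s^2/\tau)^{\tau/4}\le3\nu^{\tau/8}\]
when $\nu_0$ is small. Since $\log d+\log(1/\nu)=\log n$, we have
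\[\log d\,\log(1/\nu)\ge\tfrac12\log n\cdot\min\{\log d,\log(1/\nu_0)\}.\]
Hence $\nu^{\tau/8}\le n^{-3s}$ for small $\nu_0$ and large $n$, and a union bound applies.

\emph{Case ii.} First take $Q=P$, and let $\Delta$ be the difference of the two sides of Eq.~\eqref{eq:rigid}. Pairs with $\sigma e=e$ contribute zero. Every other pair contributes a term with mean $\rho P_e(1-P_e)\ge b:=\rho c_0^2\nu_0$, so $\E\Delta\ge bs^2/4$. The variable $\Delta$ depends on at most $s^2$ independent pairs $(A_e,B_e)$, each of which changes it by at most $6$. McDiarmid's inequality gives $\PP(\Delta\le bs^2/8)\le\exp(-\Omega(b^2s^2))\le n^{-3s}$ if $C$ is large. Replacing $P$ by any $Q$ within $b/20$ changes $\Delta$ by at most $bs^2/10$.

\emph{Case iii.} We may assume $s\le n$. Choose $\beta'\in(\beta,1)$ with $(1+\sqrt{\beta'})^2<(1+\epsilon)(1+\sqrt\beta)^2$. Put
\[a=\frac1{1+\sqrt{\beta'}}\in\big(\tfrac12,1\big),\qquad M=\binom s2\rho^2,\qquad\tau=\big(a-\tfrac12\big)M.\]
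For large $n$ we have $a^2M/2\ge s\log n$, $(1-a)^2M/2\ge\beta's\log n$, and $\binom ns\le n^{(\beta+o(1))s}$.

Let $\E_0$ denote expectation when $B$ is independent of $A$. Let $\lambda_{e,f}$ be the ratio $\PP(B_f=b\mid A_f)/\PP(B_e=b)$ evaluated at $b=B_e$, and put $\Lambda_\sigma=\prod_{e\subseteq S}\lambda_{e,\sigma e}$. Then Eq.~\eqref{eq:rigid} says $\Lambda_{\rm id}>\Lambda_\sigma$, and $\Lambda_{\rm id}$ is the density of $(A,B[S])$ with respect to the independent law. If $P_f=P_e$, then $\lambda_{e,f}=1+\rho\bar A_f\bar B_e$. Markov's inequality and a Taylor expansion give
\[\PP(\Lambda_{\rm id}\le\ee^\tau)\le\ee^{(1-a)\tau}\E_0\Lambda_{\rm id}^a=\ee^{-(1-a)^2M/2+o(M)}\le n^{-(\beta'-o(1))s}.\]
This survives a union bound over $S$.

Next, for $f=\sigma e$,
\[\E_0[\lambda_{e,f}^a\lambda_{e,e}^a\mid A]\le\exp(\rho^2Z_e+O(\rho^3)),\qquad Z_e=a^2\bar A_e\bar A_f-\tfrac{a(1-a)}2(\bar A_e^2+\bar A_f^2).\]
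If $P_f=P_e$, this is a Taylor expansion. Otherwise the left side tends to $P_f^aP_e^{1-a}+(1-P_f)^a(1-P_e)^{1-a}<1$, while the right side tends to $1$.

The sum $\sum_eZ_e$ has mean $-a(1-a)\binom s2+O(s)$. It has bounded differences in at most $s^2$ independent variables. Hence $\E_0[\Lambda_\sigma^a\Lambda_{\rm id}^a]\le\exp(-a(1-a)M+o(M))$, and
\begin{align*}
\PP(\Lambda_\sigma\ge\Lambda_{\rm id}>\ee^\tau)
&\le\E\big[(\Lambda_\sigma/\Lambda_{\rm id})^a(\Lambda_{\rm id}\ee^{-\tau})^{2a-1}\big]
=\ee^{-(2a-1)\tau}\E_0[\Lambda_\sigma^a\Lambda_{\rm id}^a]\\
&\le\ee^{-(a^2+(1-a)^2)M/2+o(M)}\le n^{-(1+\beta'-o(1))s}.
\end{align*}
This survives a union bound over $(S,\sigma)$.
\end{proof}

Proposition \ref{prop} and Lemma \ref{lem:rigid} give every upper bound in Theorems \ref{thm:sharp} and \ref{thm:general}. Under (G) we have $s=O(n^2/N_0)$. Under (S) we use case i with $\nu=2p$ and $c_0=1/2$, and under (W) we use case iii. In both, $s\le(1+\epsilon+o(1))n^2/N^*$ with $\epsilon$ arbitrary. The rest of the appendix proves the lower bounds.

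\subsection{Attacks at constant correlation}\label{app:grid}

A host graph with fewer than $N$ vertices is always padded with isolated vertices.

\begin{lemma}\label{lem:amb}
Let $A$, $H$, injections $\phi_1,\dots,\phi_M:V\to[N]$, and sets $U\subseteq V$ and $X\subseteq[N]$ be jointly random. Let $\phi=\phi_i$ for an independent uniform index $i$. Suppose that for each $u\in U$ the points $\phi_1(u),\dots,\phi_M(u)$ are distinct and lie in $X$. Then, on average over $i$, a labeling is correct on at most $|X|/M$ vertices of $U$, and a list of length $k$ for $u\in U$ contains $\phi(u)$ with probability at most $k/M$.
\end{lemma}
\begin{proof}
The analyst's output is independent of $i$. For $x\in X$ and $u\in U$, at most one index $i$ has $\phi_i(u)=x$.
\end{proof}

\noindent\textbf{The grid.} Suppose $U\subseteq V$ is partitioned into at most $r$ classes of size at most $s$. Let $q\ge r$ be prime and let $t\le\min\{q,rs\}$. Identify $U$ with a subset of $\Gamma=\mathbb Z_r\times\mathbb Z_s$ so that the first coordinate $\iota(u)\in\{0,\dots,r-1\}$ indexes the class of $u$. Fix distinct $\gamma_1,\dots,\gamma_t\in\Gamma$. The host vertices are $X=\Gamma\times\mathbb F_q$ together with $[t]\times(V\setminus U)$. For $j\in[t]$ and $z\in\mathbb F_q$, define the \emph{copy}
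\[
\phi_{j,z}(v)=\begin{cases}\big(v+\gamma_j,\ j\,\iota(v+\gamma_j)+z\big)&v\in U,\\(j,v)&v\notin U.\end{cases}
\]
The $tq$ images of each $u\in U$ are distinct, so Lemma \ref{lem:amb} applies with $|X|/M=rs/t$. Each point of $X$ lies in at most $t$ copies.

Call the sets $\{i\}\times\mathbb Z_s\times\{y\}$ \emph{cells}. Two lines in $\mathbb F_q^2$ meet at most once, so a host pair that lies in two copies is of one of two kinds:
\begin{itemize}
\item[i.] it lies in some $\{j\}\times(V\setminus U)$, and all copies containing it give it the same preimage;
\item[ii.] it lies in a cell, and each of its preimages lies within a class.
\end{itemize}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:general}]
For part ii, replace each $v$ by $n_v$ nonadjacent twins and choose $\phi(v)$ uniformly among them. The error at $v$ is at least $1-k/n_v$. If $N/n\le2k$, take $n_v=2k$ for $\lfloor(N-n)/(2k-1)\rfloor$ vertices and $n_v=1$ for the rest. Otherwise take $n_v\in\{\lfloor N/n\rfloor,\lceil N/n\rceil\}$ with sum $N$. In both cases the error is at least $\ell_k(N/n)-1/n$.

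For the other parts, use the grid with classes that are independent sets of $G_2$. Let $H$ be the union of the graphs $\phi_{j,z}(G_2)$. The copies agree on every shared pair, so each is an induced copy of $G_2$, and the adversary chooses one uniformly. By Eq.~\eqref{eq:chi} and monotonicity, with high probability $\chi(G_2)\le r_0$ for some deterministic $r_0\asymp d/\log d$.

For part iii, take $U=V$. Split the color classes into at most $r=2r_0$ sets of size at most $s=\lceil n/r_0\rceil$, so that $n\le rs\le4n$. Choose a prime $q\in[N/(8n),N/(4n)]$. Then $q\ge r$ if $C$ is large. With $t=\min\{q,rs\}$ we have $t\to\infty$ and $tq\ge\min\{(N/n)^2,N\}/64$. Lemma \ref{lem:amb} gives both claims.

For part i, the coloring yields at least $r_0$ disjoint independent sets of size exactly $s=\lfloor n/(2r_0)\rfloor$. Choose a prime $q$ between $\frac12\sqrt{N/(3s)}$ and $\sqrt{N/(3s)}$. Use $r=\min\{q,r_0\}$ of these sets and $t=2$. The host has at most $q^2s+2n\le N$ vertices. The expected number of mislabeled vertices is at least $rs/2\asymp\min\{\sqrt{Ns},n\}$, and $s\asymp n^2/N_0$.
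\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:sharp} under \textup{(S)}]
Fix $t$, $\theta'\in(0,\theta)$ and $\epsilon>0$ with $(1+\epsilon)\theta'^2<\alpha$. Put $s_0=n^2/N^*$, $s=\lceil(1+\epsilon)s_0\rceil$ and $r=\lfloor\theta'n/s_0\rfloor$. Let $q\sim r$ be the least prime that is at least $r$.

The graph $G_\cap=G_1\cap G_2$ is Erd\H{o}s--R\'enyi with edge probability $(1+o(1))\rho p$. With high probability it has chromatic number $(1+o(1))n/s_0$, by Eq.~\eqref{eq:chi}, and no independent set of size $s$, by the first moment method. Choose an optimal coloring as a function of $G_\cap$. Build the grid on its $r$ largest classes, so that $|U|\ge(\theta'-o(1))n$.

Let $D$ be an independent Erd\H{o}s--R\'enyi graph on the host vertices with edge probability $(1-\rho)p$. Define $B^{j,z}$ to agree with $G_\cap$ on the edges of $G_1$, and put $B^{j,z}_e=D_{\phi_{j,z}(e)}$ on the non-edges. Given $(G_1,G_\cap)$, each $B^{j,z}$ has exactly the conditional law of $B$.

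Two of these copies can disagree only on a pair that lies in a cell, is an edge of $D$, and is the image of an edge of $G_1$. Given $G_\cap$, each pair within a class is an edge of $G_1$ with probability at most $p$. The expected number of such host pairs is thus at most
\[tq\cdot rs^2\cdot p^2=O(rsq\cdot p\log n)=o(rsq).\]
Replace each endpoint of such a pair by at most $t$ vertices, one for each copy through it. The copies are now consistent and define a graph $H$. With high probability $|X|=(1+o(1))rsq$, and the host has at most $|X|+tn\le N$ vertices.

Choose $(j,z)$ uniformly. If any of the high probability events failed, let $H$ be a padded copy of a graph drawn from the conditional law of $B$. The pair consisting of $A$ and the chosen copy then has exactly the law of $(A,B)$. The conditional law of $(H,\phi)$ given this pair is therefore an adversary. Lemma \ref{lem:amb} gives
\[\cE(N)\ge\theta'-\frac{(1+\epsilon)\theta'}t-o(1),\qquad L_k(N)\ge\theta'-\frac k{tq}-o(1).\]
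The ratio $k/q$ is bounded independently of $t$. Let $t\to\infty$, and then $\theta'\uparrow\theta$.
\end{proof}

\subsection{Two undetectable perturbations}

The attack under (W) rests on two lemmas. Both use the truncated second moment method \cite{ACV,Banks}. The first adapts the orbit computation of \cite{WXYtest}. The second combines a crude second moment bound with the low-degree expansion and the noise operator discussed in \cite{Hopkins}. Throughout this subsection, $h\to\infty$, the constants $c>0$ and $\delta\in(0,1/4)$ are fixed, and $s\ge h^c$.

\medskip\noindent\textbf{Truncation.} Under a law $\PP_0$, let $(\zeta_e)$ be independent centered variables indexed by the pairs of an $h$-set. Suppose they are uniformly $o(1)$, and have variances at most $4(1-3\delta)(\log m)/s$, where $m\to\infty$. Fix disjoint vertex sets of size at most $(1+o(1))s$. Under the law with density $\prod_e(1+\zeta_e)$, with probability at least $1-\ee^{-s}$,
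\begin{equation}\label{eq:trunc}
\prod_{e\subseteq T}(1+\zeta_e)\le m^{(1-\delta)|T|}\quad\text{for every $T$ inside one of these sets with }|T|\ge s/4.
\end{equation}
Indeed, the $\delta$th moment of the product under this law is
\[\prod_{e\subseteq T}\E_0(1+\zeta_e)^{1+\delta}\le m^{(1+o(1))\delta(1+\delta)(1-3\delta)|T|}\le m^{\delta(1-2\delta)|T|}.\]
A given $T$ therefore fails with probability at most $m^{-\delta^2s/4}$, and there are at most $h4^s$ choices of $T$.

\begin{lemma}[False roles]\label{lem:roles}
Under $\PP_0$, let $A$ and $Y$ be independent blockmodel graphs on $h$ vertices, with the same $K$ blocks of size at least $ch$ and the same fixed probabilities in $(0,1)$. Let $S_1,\dots,S_q$ be disjoint sets of size at most $s$, where $qs\le2h$. Let $w_e\in[0,w]$ vanish unless $e$ lies in some $S_i$, and suppose $sw^2\le4(1-3\delta)\log h$. For a uniform block-preserving permutation $\sigma$, put $\Lambda_\sigma=\prod_e(1+w_e\bar A_{\sigma e}\bar Y_e)$. Then $\E_0|\E_\sigma\Lambda_\sigma-1|\to0$.
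\end{lemma}

\begin{proof}
Let $E_\sigma$ be the event in Eq.~\eqref{eq:trunc} with $m=h$, and put $\tilde\Lambda=\E_\sigma[\Lambda_\sigma1_{E_\sigma}]$. Since $\E_0\tilde\Lambda\to1$, it suffices to show $\E_0\tilde\Lambda^2\le1+o(1)$.

Take an independent $\sigma'$ and put $\pi=\sigma^{-1}\sigma'$. Let $T_i$ be the set of fixed points of $\pi$ in $S_i$, and call it heavy if $|T_i|\ge s/4$. Bound the factors of $\Lambda_\sigma$ inside heavy sets by Eq.~\eqref{eq:trunc}. Integrating over $Y$ and then over $A$ gives
\[\E_0[\Lambda_\sigma1_{E_\sigma}\Lambda_{\sigma'}]\le\prod_{T_i\text{ heavy}}h^{(1-\delta)|T_i|}\ \prod_O\Big(1+\prod_{e\in O}w_e^2\Big),\]
where $O$ runs over the orbits of $\pi$ on the pairs not inside a heavy set.

Let $J=\lceil6/c\rceil$. As $w^2\le h^{-c/2}$, orbits longer than $J$ contribute at most $\exp(h^2w^{2J})=1+o(1)$. Let $Z$ count the vertices in cycles of $\pi$ of length between $2$ and $2J$. In an orbit of length at most $J$, a pair either consists of two fixed points or has an endpoint counted by $Z$. Orbits of the second kind contribute at most $\exp(Z(w^2+sw^4))$, where the two terms account for length one and for length at least two. Here $w^2+sw^4\to0$.

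The joint factorial moments of the cycle counts of a uniform permutation are at most those of independent Poisson variables with means $1/j$. Hence $\E\ee^{zZ}\le\exp(K\sum_{j\le2J}(\ee^{zj}-1)/j)$, which tends to $1$ as $z\downarrow0$. By H\"older's inequality with exponent $1+\delta$, it remains to prove $\E\prod_iF(|T_i|)\le1+o(1)$, where
\[F(y)=\exp\Big((1+\delta)w^2\binom y2\Big)\ \text{ for }y<s/4,\qquad F(y)=h^{(1-\delta^2)y}\ \text{ for }y\ge s/4.\]
Note that $1\le F(y)\le h^{(1-\delta^2)y}$ for all $y$. Any $y$ given vertices are all fixed with probability at most $(\ee/(ch))^y$. Expanding $\prod_i(1+(F(|T_i|)-1))$ gives
\[\E\prod_iF(|T_i|)\le(1+\Sigma)^q,\qquad\Sigma=\sum_{y\ge2}\binom{\lfloor s\rfloor}y\Big(\frac{\ee}{ch}\Big)^y(F(y)-1).\]
For $y\le s/\log h$ we have $F(y)-1\le w^2y^2\ee^{4y}$. These terms sum to at most $w^2\sum_{y\ge2}y^2(2\ee^5/(cq))^y/y!=O(w^2/q^2)$. For $y>s/\log h$ the binomial coefficient is at most $(\ee\log h)^y$, so the term is at most $2^{-y}$. Thus $q\Sigma\to0$.
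\end{proof}

\begin{lemma}[Hidden cells]\label{lem:cells}
Let $h^c\le q\le h^{1-c}$ and $s=h/q$. Let $\PP_0$ be a product law over the pairs of $[h]$, each coordinate taking at most four values, all with probability at least $c$. Let $\Xi_e$ be a function of coordinate $e$ with mean $0$ and variance $1$. For a uniform coloring $\omega:[h]\to[q]$, put $X_e=1\{e\text{ is monochromatic}\}-1/q$. If $b_e\ge0$ and $sb_e^2\le4(1-4\delta)\log q$ for all $e$, then
\[\E_0\Big|\E_\omega\prod_e(1+b_eX_e\Xi_e)-1\Big|\to0.\]
\end{lemma}

\begin{proof}
We first treat a slightly stronger signal. Put $\gamma=4(1-3\delta)(\log q)/s$, $\Lambda_\omega=\prod_e(1+\sqrt\gamma X_e\Xi_e)$ and $\Lambda=\E_\omega\Lambda_\omega$. Let $E_\omega$ be the event that all color classes have size at most $s+s^{2/3}$ and satisfy Eq.~\eqref{eq:trunc} with $m=q$. Put $\tilde\Lambda=\E_\omega[\Lambda_\omega1_{E_\omega}]$ and $R=\Lambda-\tilde\Lambda\ge0$. Then $\E_0R\le\exp(-h^{\Omega(1)})$.

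\emph{Step 1: $\E_0\tilde\Lambda^2\le\exp(O(\log^2h))$.} Two independent colorings $\omega,\omega'$ split $[h]$ into $q^2$ parts. Their sizes $y_{ij}$ are multinomial with means $\mu=s/q$. Let $\Pi$ be the orthogonal projection of $\mathbb R^q$ that removes the constant direction. Summing over ordered pairs, with the diagonal included,
\[\sum_{u,v}X_{uv}X'_{uv}=\|\Pi(y_{ij})\Pi\|_F^2\le\sum_{i,j}(y_{ij}-\mu)^2.\]
The diagonal contributes at least $h-2s$. Therefore
\[\gamma\sum_eX_eX'_e\le\gamma s+\sum_{i,j}W(y_{ij}),\qquad W(y)=\tfrac\gamma2\big((y-\mu)^2-y\big).\]

Call a part heavy if its size is at least $s/4$. In $\E_0[\Lambda_\omega1_{E_\omega}\Lambda_{\omega'}]$, bound the factors of $\Lambda_\omega$ inside heavy parts by Eq.~\eqref{eq:trunc}. Every other pair contributes $1+\gamma X_eX'_e\le\exp(\gamma X_eX'_e)$. A heavy part has size $y\le2s$, and removing its pairs from the sum above leaves
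\[W(y)-\gamma(1-1/q)^2\binom y2\le\gamma y^2/q\le y.\]
Hence $\E_0\tilde\Lambda^2\le\ee^{\gamma s}\,\E\prod_{i,j}F(y_{ij})$, where $F(y)=\ee^{W(y)}$ for $y<s/4$ and $F(y)=(\ee q^{1-\delta})^y$ otherwise.

The multinomial law is that of independent Poisson variables conditioned on their sum, an event of probability at least $1/(3\sqrt h)$. So, with $Y\sim\mathrm{Poisson}(\mu)$,
\[\E_0\tilde\Lambda^2\le3\sqrt h\,q^4\,(\E F(Y))^{q^2}.\]
We split $\E F(Y)$ into three ranges.
\begin{itemize}
\item[i.] $Y<s/4$ and $W(Y)\le1$. Here $\ee^W\le1+W+W^2$, and the right side is always nonnegative. Since $\E W(Y)=0$ and $\E W(Y)^2=\gamma^2\mu^2/2$, this range contributes at most $1+8q^{-2}\log^2q$.
\item[ii.] $Y<s/4$ and $W(Y)>1$. We have $\PP(Y=y)\le\ee^{-I(y)}$, where $I(y)=y\log(y/\mu)-y+\mu$. The ratio
\[\frac{I(y)}{(y-\mu)^2}=\int_0^1\frac{1-u}{\mu+u(y-\mu)}\,du\]
decreases in $y$, and at $y=s/4$ it is at least $4(\log q-3)/s\ge\gamma$. So $W(y)\le I(y)/2$ in this range. Also $(y-\mu)^2>2/\gamma$, whence
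\[I(y)\ge\tfrac14\min\{(y-\mu)^2/\mu,\ |y-\mu|\}\ge h^{\Omega(1)}.\]
This range contributes at most $s\exp(-h^{\Omega(1)})$.
\item[iii.] $Y\ge s/4$. Here $\PP(Y=y)F(y)\le(\ee\mu/y)^yF(y)\le(4\ee^2q^{-\delta})^y$, and these terms sum to at most $\exp(-h^{\Omega(1)})$.
\end{itemize}
Thus $\E F(Y)\le1+9q^{-2}\log^2q$, which proves Step 1.

\emph{Step 2: low degrees.} Use an orthonormal product basis of $L^2(\PP_0)$ containing the products of the $\Xi_e$. Let $D=\lceil\log^3h\rceil$, and let a superscript $\le D$ denote projection onto the basis functions involving at most $D$ coordinates. Then
\[\|(\Lambda-1)^{\le D}\|_2^2=\sum_{1\le|G|\le D}\gamma^{|G|}\Big(\E_\omega\prod_{e\in G}X_e\Big)^2,\]
where $G$ runs over sets of pairs. The expectation vanishes if $G$ has a vertex of degree one. Otherwise $G$ has $v$ vertices, $j\ge v$ edges and at most $v/3$ components. The $X_e$ are independent along a spanning forest, and $|X_e|\le1$ and $\E|X_e|\le2/q$. So the expectation is at most $(2/q)^{2v/3}$ in absolute value. There are at most $h^vD^{2j}$ such $G$. As $D^2\gamma\to0$ and $h\gamma\le4q\log q$, the sum is at most
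\[2\sum_{v\ge3}\big(12D^2q^{-1/3}\log q\big)^v=o(1).\]

\emph{Step 3: smoothing.} Let $\mathcal T$ be the Markov operator that resamples coordinate $e$ with probability $1-b_e/\sqrt\gamma$, independently over $e$. The density in the lemma is $\mathcal T\Lambda$. The operator is a contraction on $L^1$. It multiplies a basis function involving $j$ coordinates by a factor in $[0,\eta^j]$, where $\eta^2=(1-4\delta)/(1-3\delta)<1$. Hence
\[\|\mathcal T\Lambda-1\|_1\le\E_0R+\|(\Lambda-1)^{\le D}\|_2+\|R^{\le D}\|_2+\eta^D\|\tilde\Lambda\|_2.\]
There are $h^{O(D)}$ basis functions involving at most $D$ coordinates, each bounded by $c^{-D/2}$. So $\|R^{\le D}\|_2\le h^{O(D)}\E_0R\to0$. The second and fourth terms tend to zero by Steps 2 and 1.
\end{proof}

\subsection{The attack at weak correlation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:sharp} under \textup{(W)}]
Suppose first that $N/n\to\infty$. Fix $t$ and $\theta'\in(0,\theta)$. Let $U$ contain a fraction $\theta'$ of each block, rounded down, and put
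\[h=|U|,\qquad q=\Big\lfloor\frac{N-tn}h\Big\rfloor,\qquad s=\frac hq,\]
\[a=\frac1{1+\sqrt\beta},\qquad\bar a=1-\frac{1-a}q,\qquad\rho_0=\frac\rho{\bar a^{\,t-1}}.\]
Then $q\to\infty$, $q=n^{\beta+o(1)}$ and $\rho_0\sim\rho$. With $\lambda=\theta'^2/\alpha<1$,
\begin{equation}\label{eq:budget}
sa^2\rho^2\sim4\lambda\log h,\qquad\text{and, if }\beta>0,\qquad s(1-a)^2\rho^2\sim4\lambda\log q.
\end{equation}

\emph{A symmetric model.} The host vertices are $X=U\times[q]$ together with $[t]\times(V\setminus U)$. Each inherits the block of its coordinate in $V$. Independently choose uniform block-preserving permutations $\pi_j$ of $U$ and uniform permutations $\tau_{j,u}$ of $[q]$, for $j\in[t]$ and $u\in U$. For $z\in[q]$ define the copy
\[\phi_{j,z}(v)=\begin{cases}(\pi_jv,\ \tau_{j,\pi_jv}(z))&v\in U,\\(j,v)&v\notin U.\end{cases}\]
For a host pair, let $J$ be the set of $j$ such that some $\phi_{j,z}$ contains the pair. For $j\in J$ its preimage $e_j$ is well defined. Put $\varrho=\rho_0a^{|J|-1}$ if the pair lies in $X$, and $\varrho=\rho$ otherwise, in which case $|J|\le1$.

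Draw $A$, and then generate the host pairs independently. For each $j\in J$, with probability $\varrho$ the pair takes the value $A_{e_j}$, and we call $j$ its \emph{source}. With the remaining probability $1-|J|\varrho$ it is a fresh Bernoulli variable with its block probability. This defines $H$. Finally, let $\phi$ be a uniformly chosen copy, and put $B'_e=H_{\phi(e)}$.

We claim that $(A,B')$ is within $o(1)$ of $(A,B)$ in total variation. By symmetry take $\phi=\phi_{1,1}$. Pairs not inside $U$ have the correct law and are independent of the rest, so we restrict to $U$. For $j\ge2$, the host vertex $\phi(v)$ equals $\phi_{j,\omega_j(v)}(\sigma_jv)$, where
\[\sigma_j=\pi_j^{-1}\pi_1,\qquad\omega_j(v)=\tau_{j,\pi_1v}^{-1}\tau_{1,\pi_1v}(1).\]
The $\sigma_j$ are uniform block-preserving permutations, the $\omega_j$ are uniform colorings, and all are independent. For a pair $e$, the set $J$ consists of $1$ and those $j$ for which $e$ is monochromatic under $\omega_j$. Source $1$ gives $A_e$, and source $j$ gives $A_{\sigma_je}$.

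\emph{Removing the false roles.} For $j=t,\dots,2$ in turn, replace the values from source $j$ by fresh Bernoulli variables. To bound the effect of one replacement, condition on all the colorings and on the other $\sigma_i$. Condition also on which pairs use each of the other remaining sources. These data are independent of $A$ and $\sigma_j$, and the values of those pairs are now functions of $A$.

With high probability the classes of $\omega_j$ have size at most $s+s^{2/3}$. Every other pair equals $A_{\sigma_je}$ with some probability $w_e$ and is otherwise fresh. Here $w_e\le a\rho_0/(1-t\rho_0)\sim a\rho$, and $w_e=0$ unless $e$ lies in a class of $\omega_j$. By Eq.~\eqref{eq:budget}, Lemma \ref{lem:roles} applies for small $\delta$. Each replacement thus changes the law by $o(1)$.

\emph{Removing the cells.} Let $\mathcal P_\varrho$ be the law of a $\varrho$-correlated pair on $U$. Let $\mathcal K$ be the Markov kernel that draws a uniform $q$-coloring and refreshes each monochromatic entry of the second graph with probability $1-a$. The law left by the previous step is $\mathcal P_{\rho_0}\mathcal K^{t-1}$. If $\beta=0$, then $a=1$ and this is already $\mathcal P_\rho$.

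Let $\beta>0$ and $\varrho\sim\rho$. Under $\mathcal P_\varrho\mathcal K$, given the coloring, the correlation at $e$ is $\varrho\bar a-\varrho(1-a)X_e$. The density with respect to $\mathcal P_{\varrho\bar a}$ is therefore
\[\E_\omega\prod_e\Big(1-\varrho(1-a)X_e\,\frac{\bar A_e\bar B_e}{1+\varrho\bar a\bar A_e\bar B_e}\Big).\]
Under $\mathcal P_{\varrho\bar a}$ the fraction has mean $0$ and variance $1+o(1)$. By Eq.~\eqref{eq:budget} and Lemma \ref{lem:cells}, $\mathcal P_\varrho\mathcal K$ is within $o(1)$ of $\mathcal P_{\varrho\bar a}$. Markov kernels do not increase total variation, so $t-1$ such steps bring us to $\mathcal P_\rho$. This proves the claim.

\emph{The adversary.} Given $(A,B)$, sample $(H,\phi)$ from the symmetric model conditioned on $A$ and on $B'=B$. This event has positive probability. By the claim, the resulting law of $(A,H,\phi)$ is within $o(1)$ of its law in the symmetric model.

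In that model, apply Lemma \ref{lem:amb} with $M=tq$ to those $v\in U$ for which $\pi_1v,\dots,\pi_tv$ are distinct. On average all but $Kt^2$ vertices of $U$ qualify. We obtain
\[\cE(N)\ge\theta'(1-1/t)-o(1),\qquad L_k(N)\ge\theta'-\frac k{tq}-o(1).\]
Since $k/q\to\kappa\theta'$, letting $t\to\infty$ and then $\theta'\uparrow\theta$ proves part i.

\emph{Bounded $N/n$.} Now $\beta=0$, and we assume $\alpha>1$. For a block of size $n_i$, reserve $\lfloor n_iN/n\rfloor$ host vertices. Let the copies be $t$ independent uniform block-respecting injections. Generate $H$ by the rule above with $\varrho=\rho$ throughout.

With high probability each other copy meets the first in $(1+o(1))n^2/N$ vertices. Given this set, its roles are the restriction of a uniform block-preserving permutation. Since $\rho^2n^2/N\sim(4/\alpha)\log n$, Lemma \ref{lem:roles} with $h=n$ and $q=1$ removes the false roles as before, leaving exactly $\mathcal P_\rho$. Define the adversary by conditioning as above. Lemma \ref{lem:amb} with $M=t$ and $X=[N]$ gives $\cE(N)\ge1-N/(tn)-o(1)$ and $L_k(N)\ge1-k/t-o(1)$. Letting $t\to\infty$ proves part ii.
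\end{proof}

\end{document}
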